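# On subquadratic importance weighting and learning below the Nyström cost with Gaussian-type kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a capacity condition, Nyström subsampling needs about $\varepsilon^{-2}$ centres, and hence about $n\varepsilon^{-2}$ kernel values, to approximate a kernel on $n$ points with accuracy $\varepsilon$. This leads to the cost $n^{3/2}$ for kernel regression and to a quadratic cost for importance weights. We lower these exponents for the Gaussian kernel on $\mathbb R^d$ and for its scale mixtures under a moment condition, which include the Matérn kernels. In exact real arithmetic and up to logarithms, accuracy $\varepsilon\ge n^{-1/2}$ costs $dn\varepsilon^{-(\omega-1)}$ operations for arbitrary data and bandwidth. Here $\omega$ is any admissible exponent of matrix multiplication, for example $2.372$. Under covariate shift with bounded outputs and a bounded, otherwise unknown, Radon–Nikodym derivative, weights that match the kernel means to order $n^{-1/2}$ are then computed in $dn^{1.686}$ operations. A regression function from the RKHS is learned at the capacity-independent rate in $dn^{1.343}$ operations. As a by-product, any such kernel matrix can be applied to any vector $v$, with Euclidean error a fixed fraction of $|v|$, in $dn^{1.814}$ operations. All algorithms are randomized.

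*2020 Mathematics Subject Classification:* 62G08, 65F55, 65J20, 68Q25, 68Q32.

*Key words:* covariate shift, Nyström subsampling, Radon–Nikodym derivative, kernel mean matching, fast matrix multiplication, computational complexity.

## 1 Introduction

Regularized kernel methods are well understood statistically, but they involve a matrix with $n^2$ entries. Nyström subsampling keeps only $\nu$ of its columns. Its accuracy is measured by $\Delta=\|L^{1/2}(I-P)\|$, where $L$ is the covariance operator and $P$ projects onto the span of the selected kernel sections. If nothing is assumed about the spectrum of $L$, the best guarantee is $\Delta\approx\nu^{-1/2}$. Accuracy $\varepsilon$ therefore takes about $n\varepsilon^{-2}$ kernel values.

Myleiko and Solodky [19] brought this technique to unsupervised domain adaptation. There the labelled inputs follow a source measure $\rho_S$, the error is measured under a target measure $\rho_T$, and $\beta=d\rho_T/d\rho_S$ is unknown. Their aim is to keep the learning rates of the full-sample method [10] at subquadratic cost. Their analysis uses a source condition on $\beta$, a source condition on the kernel sections, and unlabelled samples much larger than the labelled one. For later developments see [7, 15, 20].

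The present study asks what the computation costs when these conditions are dropped. Two obstacles appear.

* Regression in the RKHS requires $\varepsilon=n^{-1/4}$. This gives the cost $n^{3/2}$ of the fastest Nyström solvers [27].
* Solving the equation for $\beta$ down to its noise level, which is kernel mean matching [13, 31], requires $\varepsilon=n^{-1/2}$. Here subsampling saves nothing.

For algorithms that see the inputs only through kernel values, lower bounds of this kind are known for kernel regression [5, 8]. For the Gaussian kernel one can also use the coordinates of the inputs. However, the fast Gauss transform [11] is exponential in $d$, and random features and sketches [2, 24] again produce about $\varepsilon^{-2}$ numbers per point in the worst case. Methods based on density estimation apply the kernel matrix to non-negative vectors [3], or assume that its entries sum to $O(n)$ [14]. At very high accuracy, essentially quadratic time is necessary under the strong exponential time hypothesis [4]. To our knowledge, neither obstacle has been overcome for arbitrary data at a cost polynomial in $d$.

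We overcome both for the Gaussian-type kernels defined in (2.1). With $r\approx\sqrt\nu$ centres per coordinate we reach the accuracy guaranteed by $\nu$ centres, and the cost per point is $d\nu^{(\omega-1)/2}$ instead of $d\nu$. The table lists the consequences, omitting logarithms and a factor $d$. The first two rows assume bounded $\beta$ and bounded outputs.

| Task | Earlier worst-case cost | This paper | $\omega=2.372$ |
|---|---|---|---|
| Weights matching the kernel means to $O(n^{-1/2})$ | $n^2$ | $n^{(\omega+1)/2}$ | $n^{1.686}$ |
| Target excess risk $O(n^{-1/2})$ for a regression function in the RKHS | $n^{3/2}$ | $n^{(\omega+3)/4}$ | $n^{1.343}$ |
| Kernel matrix times a unit vector, with fixed Euclidean error | $n^2$ | $n^{(3\omega-1)/(\omega+1)}$ | $n^{1.814}$ |

Any $\omega<3$, including that of Strassen's algorithm, improves all three exponents. The comparison is meant for $d=n^{o(1)}$, since for polynomially large $d$ fast matrix multiplication also speeds up the evaluation of kernel values.

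The method multiplies the one-dimensional factors of the Gaussian kernel one at a time and applies Nyström subsampling after each multiplication. Each step leaves a residual of operator norm about $1/r$. We keep this residual and multiply it by $r$ random Fourier features of the remaining factors. Every random summand then has norm about $1/r^2$, as if $r^2$ independent features had been drawn. The features form a tensor product, so sums over them are products of $r\times r$ matrices.

Several ingredients are known. Successive compression of factors underlies tensor trains [22] and product kernel interpolation [9]. A low-rank part is combined with an unbiased estimate of the residual in trace estimation [17]. Evaluating tensor-product expansions by matrix multiplication is classical in computer algebra [21]. What is new here is the treatment of the residuals, which squares the effective number of centres for every data set.

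Section 2 fixes the setting and collects auxiliary statements. Section 3 constructs the approximate kernel and estimates its error and cost. Section 4 computes importance weights. Section 5 derives the learning rates.

## 2 Problem setting

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d., where $x_i\in\mathbb R^d$ has law $\rho_S$ and $|y_i|\le y_0$. Let $x'_1,\dots,x'_n$ be an independent i.i.d. sample from $\rho_T$. We take equal sizes because the rates in [10, 19] are governed by the smaller sample. The conditional law of $y$ given $x$ is the same in both domains, and $f_q(x)=\mathbb E[y\mid x]$. We assume
$$d\rho_T=\beta\,d\rho_S,\qquad 0\le\beta\le b_0,$$
where $b_0\ge1$ is known and $\beta$ is unknown.

We say that $\mathsf K$ is of *Gaussian type* if
$$\mathsf K(x,x')=\int_0^\infty e^{-s|x-x'|^2/2}\,d\Pi(s),\qquad \int_0^\infty(s^a+s^{-a})\,d\Pi(s)<\infty, \tag{2.1}$$
for a probability measure $\Pi$ and some $a>0$. The Gaussian, Matérn and inverse multiquadric kernels correspond to a point mass, an inverse gamma law and a gamma law. If $\mathsf K$ is of Gaussian type, then so is $\mathsf K^2$, with mixing measure $\Pi*\Pi$. A bandwidth is absorbed by rescaling the inputs. Condition (2.1) is assumed throughout.

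Write $\mathsf K_x=\mathsf K(\cdot,x)$. Let $J_S$ and $J_T$ be the inclusions of the RKHS $\mathcal H_{\mathsf K}$ into $L_{2,\rho_S}$ and $L_{2,\rho_T}$, and put $L_T=J_T^*J_T$. For a bounded kernel $M$ and a probability measure $\rho$, the integral operator on $L_{2,\rho}$ with kernel $M$ is denoted by $\mathcal L_M$.

**Cost.** We count exact operations on real numbers. Comparisons, integer parts, elementary functions, and uniform or normal random draws have unit cost. Numbers depending only on $\Pi$ and the accuracy are regarded as precomputed. We fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. Positive definite matrices can then be inverted at the same cost [28]. The value $\omega=2.372$ is admissible [30].

The symbol $\tilde O$ hides powers of logarithms of the sizes and of the inverse accuracy and confidence parameters. Constants $C$ may change from line to line. They never depend on $d$, on the bandwidth or on the measures. Throughout, $0<\delta\le1/2$.

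We use two concentration inequalities. If $\xi_i$ are independent centred vectors in a Hilbert space with $\|\xi_i\|\le u$, then with probability at least $1-\delta$ [23]
$$\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\le u\sqrt{\frac{2\log(2/\delta)}n}. \tag{2.2}$$
Next, let $Y_i$ be finitely many independent centred self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le u$. Suppose $\sum\mathbb EY_i^2\preceq V$, where $\|V\|\le u$ and $\operatorname{tr}V\le Du$. Then with probability at least $1-\delta$
$$\Big\|\sum Y_i\Big\|\le C(\sqrt{ut}+ut),\qquad t=\log\frac{2(1+D)}\delta. \tag{2.3}$$
This is Bernstein's inequality with intrinsic dimension [29, Theorem 7.7.1], [18], applied with $V$ enlarged by $u$ times a rank-one projection.

The next three statements are standard in substance; compare [26] for the first two and [25] for the third.

**Proposition 2.1.** *Let $X_i$ be finitely many independent non-negative operators on a separable Hilbert space, with $\|X_i\|\le R\le1$. Put $\hat T=\sum X_i$ and $T=\mathbb E\hat T$, and assume $\operatorname{tr}T\le1$. With probability at least $1-\delta$, for all $v$,*
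$$\big|\,\|\hat T^{1/2}v\|-\|T^{1/2}v\|\,\big|\le C\sqrt{R\log\frac2{R\delta}}\;\|v\|.$$

*Proof.* Put $\gamma^2=R\log(2/(R\delta))$. For $\lambda\ge\gamma^2$ let
$$Y_i=(T+\lambda)^{-1/2}(X_i-\mathbb EX_i)(T+\lambda)^{-1/2}.$$
Then (2.3) applies with $u=R/\lambda$, $V=uT(T+\lambda)^{-1}$ and $D=1/\lambda$. Take a union bound over $\lambda=2^j\gamma^2$, $j\ge0$, up to the first value that is at least $1$. With probability at least $1-\delta$ we get $\|\sum Y_i\|\le C\gamma/\sqrt\lambda$ for all these $\lambda$.

For a unit vector $v$ put $t=\|T^{1/2}v\|\le1$ and $\hat t=\|\hat T^{1/2}v\|$. Choose $\lambda$ between $\max(t,\gamma)^2$ and twice this number. Then
$$|\hat t^2-t^2|\le C\gamma\lambda^{-1/2}(t^2+\lambda)\le C\gamma\max(t,\gamma).$$
If $t\ge\gamma$, divide by $\hat t+t$. Otherwise use $|\hat t-t|^2\le|\hat t^2-t^2|$. □

Let $M$ be a measurable positive semidefinite kernel with separable RKHS and $M(x,x)\le1$. For centres $Z=(z_1,\dots,z_r)$ define the regularized Nyström kernel and its residual by
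$$U(x,x')=M(x,Z)\big(M(Z,Z)+I\big)^{-1}M(Z,x'),\qquad B=M-U. \tag{2.4}$$
Let $\Phi f=(f(z_s))_{s\le r}$ map $\mathcal H_M$ into Euclidean $\mathbb R^r$. Then
$$B(x,x')=\langle M_x,(I+\Phi^*\Phi)^{-1}M_{x'}\rangle,$$
so both $U$ and $B$ are positive semidefinite.

**Lemma 2.2.** *Let the centres be i.i.d. with law $\rho$, let $T=\int M_x\otimes M_x\,d\rho(x)$, and put $\eta=Cr^{-1}\log(2r/\delta)$. With probability at least $1-\delta$,*
$$T\preceq\eta(I+\Phi^*\Phi)\qquad\text{and}\qquad\|\mathcal L_B\|\le\eta.$$

*Proof.* Proposition 2.1 with $X_s=r^{-1}M_{z_s}\otimes M_{z_s}$ gives $T\preceq2r^{-1}\Phi^*\Phi+Cr^{-1}\log(2r/\delta)I$. This proves the first claim. The second follows from $\|\mathcal L_B\|=\|T^{1/2}(I+\Phi^*\Phi)^{-1}T^{1/2}\|$. □

Let $G$ be a positive semidefinite $N\times N$ matrix with diagonal entries at most $2$, and let $\alpha\ge1$. Consider the minimization of
$$F(v)=\tfrac12v^\top(G+\alpha I)v-y^\top v \tag{2.5}$$
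over a product $\mathcal V$ of non-empty closed intervals, which may be unbounded or single points. A *coordinate step* draws $i$ uniformly and adds to $v_i$ the feasible increment $u$ that minimizes $u\,\partial_iF(v)+(2+\alpha)u^2/2$.

**Lemma 2.3.** *Let $0<\zeta<1$. After $\lceil3N\log(1/\zeta)\rceil$ coordinate steps from $v^0\in\mathcal V$,*
$$\mathbb EF(v)-\min_{\mathcal V}F\le\zeta\,\big(F(v^0)-\min_{\mathcal V}F\big).$$

*Proof.* Let $v^*$ be the minimizer and $\theta=\alpha/(2+\alpha)\ge1/3$. The expression minimized in a step bounds the change of $F$ from above. Comparing with the feasible increment $\theta(v_i^*-v_i)$, we see that the expected change is at most
$$\frac\theta N\Big(\langle\nabla F(v),v^*-v\rangle+\frac\alpha2|v^*-v|^2\Big)\le-\frac\theta N\big(F(v)-F(v^*)\big).$$
The last step uses $\alpha$-strong convexity. Iterating gives the claim. □

## 3 Error estimate and cost of factorwise Nyström subsampling

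In this section we replace $\mathsf K$ by a kernel of comparable accuracy to the Nyström kernel, whose matrices can be applied faster.

**Theorem 3.1.** *Let $\mathsf K$ be of Gaussian type and let $\rho$ be any probability measure on $\mathbb R^d$. Let $0<\varepsilon\le1$, $0<\tau\le\varepsilon^2/4$, and*
$$r=\Big\lceil C\varepsilon^{-1}\log\frac2{\tau\delta}\Big\rceil$$
*with $C$ sufficiently large. From at most $r^2$ independent draws from $\rho$, called centres, one can construct a random positive semidefinite kernel $\tilde{\mathsf K}$ on $\mathbb R^d$ with $\tilde{\mathsf K}(x,x)\le2$ and the following properties.*

*(a) With probability at least $1-\delta$, for all $v\in L_{2,\rho}$,*
$$\big|\,\|\mathcal L_{\tilde{\mathsf K}}^{1/2}v\|-\|\mathcal L_{\mathsf K}^{1/2}v\|\,\big|\le\varepsilon\|v\|. \tag{3.1}$$

*(b) Any points $p_1,\dots,p_N$ that include the centres can be preprocessed in $\tilde O(d(N+r)r^{\omega-1})$ operations. After that, let $\mathcal I,\mathcal I'$ be any lists of these points, repetitions allowed, of total length $b$. The matrix $(\tilde{\mathsf K}(p,p'))_{p\in\mathcal I,\,p'\in\mathcal I'}$ can be applied exactly to a vector in $\tilde O(dbr^{\omega-1})$ operations.*

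The parameter $\tau$ is a discretization tolerance. We take $\tau=\varepsilon^2/4$ except in Corollary 3.5. The proof rests on two lemmas.

**Lemma 3.2.** *(i) There are $J=O(\log^2(1/\tau))$ pairs of positive numbers $c_m,s_m$ with $\sum c_m\le1$ such that, for all $x,x'$,*
$$\Big|\mathsf K(x,x')-\sum_mc_me^{-s_m|x-x'|^2/2}\Big|\le\frac\tau2.$$

*(ii) There are explicit functions $\psi_l$, $l\in\mathbb Z$, on $\mathbb R$, at most $O(\log(d/\tau))$ of which are non-zero at any point, such that $\kappa(t,t')=\sum_l\psi_l(t)\psi_l(t')$ satisfies*
$$0\le e^{-(t-t')^2/2}-\kappa(t,t')\le\frac\tau{2d}.$$

*Proof.* (i) By (2.1), all but $\tau/4$ of the mass of $\Pi$ lies in $O(\log(1/\tau))$ dyadic intervals $[s,2s)$. On each of them replace $\Pi$ by a positive measure with at most $k$ atoms and the same moments of degree below $k$, for instance by Gauss quadrature.

For every $t\ge0$, the function $u\mapsto e^{-ut}$ is bounded by $1$ on the complex disc $|u-3s/2|\le3s/2$. Its Taylor polynomial of degree $k-1$ therefore has error at most $\frac32\,3^{-k}$ on $[s,2s]$. The total quadrature error is at most $3^{1-k}$, so $k=O(\log(1/\tau))$ suffices.

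(ii) For $h\ge1$ put
$$\psi_l(t)=c\,e^{-(t-l/h)^2}\,\mathbf 1\{|t-l/h|\le h\},\qquad c^2=\frac{\sqrt{2/\pi}}{h(1+e^{-h^2})}.$$
At most $2h^2+1$ of these functions are non-zero at a given point. Poisson summation gives
$$\sum_le^{-(t-l/h)^2-(t'-l/h)^2}=e^{-(t-t')^2/2}\,h\sqrt{\pi/2}\,(1+\theta),\qquad|\theta|\le2\sum_{l\ge1}e^{-\pi^2l^2h^2/2}\le e^{-h^2}.$$
Hence, without the indicators, $\kappa$ would lie between $(1-2e^{-h^2})e^{-(t-t')^2/2}$ and $e^{-(t-t')^2/2}$. The indicators remove non-negative terms whose sum is at most
$$4c^2\Big(e^{-h^2}+h\int_h^\infty e^{-z^2}dz\Big)\le6e^{-h^2}.$$
It remains to take $h^2=\log(16d/\tau)$. □

**Lemma 3.3.** *Suppose vectors $a(p),a'(p),g(p)\in\mathbb R^r$ are stored for each point $p$. For lists $\mathcal I,\mathcal I'$ of total length $b\ge1$, the matrix with entries $\langle a(p),a'(p')\rangle\langle g(p),g(p')\rangle$ can be applied to a vector $v$ in $O(br^{\omega-1})$ operations.*

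*Proof.* If $b\ge r$, compute $W=\sum_{p'}v(p')a'(p')g(p')^\top$ and then all the vectors $Wg(p)$. This takes $O(b/r)$ products of $r\times r$ matrices. The outputs are $\langle a(p),Wg(p)\rangle$.

If $b<r$, form the two matrices of inner products explicitly. This takes $O(r/b)$ products of $b\times b$ matrices, and $rb^{\omega-1}\le br^{\omega-1}$. □

*Proof of Theorem 3.1.*

**Construction.** We first treat the kernel $e^{-|x-x'|^2/2}$. Let $k_j(x,x')$ be its factor in the $j$-th coordinate. Let $\kappa_j$ be the kernel of Lemma 3.2(ii) in that coordinate, and put $A_j=\prod_{l>j}k_l$. Thus $A_0$ is the Gaussian kernel and $A_d=1$.

A random Fourier feature of $A_j$ is
$$g(x)=\sqrt2\cos\Big(\sum_{l>j}\xi_lx^{(l)}+u\Big),$$
where the $\xi_l$ are standard normal and $u$ is uniform on $[0,2\pi]$, all independent. It satisfies $g^2\le2$ and $\mathbb Eg(x)g(x')=A_j(x,x')$ [24].

If $d\ge r$, we simply take the average of $g(x)g(x')$ over $r^2$ independent features of $A_0$. No centres are needed.

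If $d<r$, put $U_0=1$. For $j=1,\dots,d$, draw $r$ fresh centres $Z_j$ from $\rho$ and split
$$M_j:=U_{j-1}\kappa_j=U_j+B_j$$
according to (2.4). All products of kernels are pointwise. Draw independent features $g_{j,1},\dots,g_{j,r}$ of $A_j$, independently for each $j$, and take the kernel
$$U_d(x,x')+\sum_{j=1}^d\sum_{s=1}^r\frac1r\,g_{j,s}(x)B_j(x,x')g_{j,s}(x'). \tag{3.2}$$

By the Schur product theorem all these kernels are positive semidefinite. On the diagonal, $U_j+B_j=M_j\le U_{j-1}$. Hence $M_j\le1$ and $U_d+\sum_jB_j\le1$ there, and the diagonal of (3.2) is at most $2$.

Given the centres, the mean of (3.2) is $U_d+\sum_jB_jA_j$. Summing the identities
$$U_{j-1}A_{j-1}-U_jA_j=B_jA_j+U_{j-1}(k_j-\kappa_j)A_j$$
over $j$ shows that this mean differs from $A_0$ by at most $\tau/2$ everywhere.

For general $\mathsf K$, apply this construction to each Gaussian in Lemma 3.2(i), rescaling the inputs by $\sqrt{s_m}$. Use the same centres and independent features. Let $\tilde{\mathsf K}$ be the sum of the resulting kernels with weights $c_m$. Its conditional mean $\bar{\mathsf K}$ given the centres satisfies
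$$\bar{\mathsf K}(x,x)\le1,\qquad\sup|\bar{\mathsf K}-\mathsf K|\le\tau. \tag{3.3}$$

**Accuracy.** The centres $Z_j$ are independent of $M_j$. When $d<r$ there are at most $Jr$ residuals. By Lemma 2.2, with probability at least $1-\delta/2$ all of them satisfy
$$\|\mathcal L_{B_j}\|\le Cr^{-1}\log(2Jr/\delta).$$
Multiplication by a feature has norm at most $\sqrt2$ on $L_{2,\rho}$. On this event we therefore have
$$\tilde{\mathsf K}=U+\sum_iX_i,\qquad\|\mathcal L_{X_i}\|\le R:=Cr^{-2}\log(2Jr/\delta). \tag{3.4}$$
Here $U$ is positive semidefinite and determined by the centres. The kernels $X_i$ are positive semidefinite and conditionally independent given the centres. When $d\ge r$, (3.4) holds surely with $U=0$.

Apply Proposition 2.1 conditionally to the operators $\mathcal L_{X_i}$, with $\delta/2$ in place of $\delta$. The trace condition holds by (3.3). The resulting bound is at most $Cr^{-1}\log(2Jr/\delta)\|v\|$. By the choice of $r$, this is at most $\varepsilon\|v\|/2$, and also $R\le\varepsilon^2$.

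Adding $\mathcal L_U$ to both operators cannot increase the difference of the square roots of their quadratic forms. Replacing $\bar{\mathsf K}$ by $\mathsf K$ changes such a square root by at most $\sqrt\tau\|v\|\le\varepsilon\|v\|/2$. This proves (a).

**Cost.** It suffices to consider one of the $J$ components.

Let $d\ge r$. The features of all points come from the product of an $N\times d$ and a $d\times r^2$ matrix. Splitting into $r\times r$ blocks gives the cost $O(d(N+r)r^{\omega-1})$. A multiplication by a vector then costs $O(br^2)\le O(dbr^{\omega-1})$.

Let $d<r$. For every point $p$ and every $j$ store
$$a_j(p)=M_j(Z_j,p),\qquad a'_j(p)=\big(M_j(Z_j,Z_j)+I\big)^{-1}a_j(p),\qquad g_j(p)=r^{-1/2}(g_{j,s}(p))_{s\le r}.$$
Then $U_j(p,p')=\langle a_j(p),a'_j(p')\rangle$. For $j=0$ use a constant unit vector.

The centres are among the points. Hence the matrix $(U_{j-1}(z,p))_{z\in Z_j,\,p}$ is the product of an $r\times r$ and an $r\times N$ matrix, both known from step $j-1$. Entrywise multiplication by $\kappa_j$ gives $a_j$. One inversion and one more product give $a'_j$. Since $d<r$, a product of the same size gives $g_j$. Each $j$ thus costs $\tilde O((N+r)r^{\omega-1})$.

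Finally, (3.2) equals
$$U_d(p,p')+\sum_{j=1}^d\big(U_{j-1}\kappa_j-U_j\big)(p,p')\,\langle g_j(p),g_j(p')\rangle.$$
The first term has rank at most $r$. The subtracted terms are covered by Lemma 3.3.

In a term containing $\kappa_j$, expand $\kappa_j=\sum_l\psi_l\otimes\psi_l$. For each $l$, keep only the list entries at which $\psi_l\ne0$; these groups are found by sorting. The factors $\psi_l$ merely rescale the inputs and outputs, so Lemma 3.3 applies to each non-empty group. The groups have total length $O(b\log(d/\tau))$. Summing over $j$ proves (b). □

**Remark 3.1.** The usual Nyström kernel satisfies (3.1) with $\varepsilon=\Delta$. No kernel of rank $\nu$ can guarantee better than order $\nu^{-1/2}$. Indeed, if $\rho$ is uniform on $2\nu$ distant points, then $\mathcal L_{\mathsf K}\succeq(4\nu)^{-1}I$, while an operator of rank $\nu$ has a null vector. The saving in Theorem 3.1 comes from never writing down the tensor-product features.

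Suppose $\rho$ is uniform on a list $p_1,\dots,p_N$, and let $\mathbb K$ and $\tilde{\mathbb K}$ be the kernel matrices of this list. Then (3.1) gives
$$\big|(v^\top\tilde{\mathbb K}v)^{1/2}-(v^\top\mathbb Kv)^{1/2}\big|\le\varepsilon\sqrt N\,|v|,\qquad v\in\mathbb R^N. \tag{3.5}$$
If some points coincide, average $v$ over them. This preserves both quadratic forms and does not increase $|v|$.

The problems to be solved below are ill-conditioned, so a gradient method would need too many multiplications. Coordinate steps avoid this difficulty, and they can be batched by a recursion familiar from Volterra equations [12].

**Corollary 3.4.** *Let $G$ in (2.5) be the matrix of $\tilde{\mathsf K}$ on $N$ preprocessed points. The steps of Lemma 2.3 can be carried out in $\tilde O(dNr^{\omega-1})$ operations in total.*

*Proof.* Draw all indices $i_1,\dots,i_{t_*}$ in advance, where $t_*=\lceil3N\log(1/\zeta)\rceil$, and compute $Gv^0$. Let $u_s$ be the increment at step $s$. Step $t$ takes $O(1)$ operations once the sum $\sum_{s<t}G_{i_ti_s}u_s$ is known.

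Process an interval of steps recursively. First process its left half. Then add the contribution of the left half to the sums of the right half, using one multiplication from Theorem 3.1(b). Then process the right half.

Each pair $s<t$ is accounted for exactly once, before step $t$. There are $O(\log t_*)$ levels of recursion, and the lists on each level have total length at most $t_*$. □

The next consequence is not needed for domain adaptation, but it is of independent interest.

**Corollary 3.5.** *Let $\mathbb K$ be the matrix of a Gaussian-type kernel on any $N$ points of $\mathbb R^d$. Let $v\in\mathbb R^N$ and $0<\vartheta\le1$. In*
$$\tilde O\big(dN(N/\vartheta)^{2(\omega-1)/(\omega+1)}\big)$$
*operations one can compute $u$ such that $|u-\mathbb Kv|\le\vartheta|v|$ with probability at least $2/3$.*

*Proof.* Let $|v|=1$ and $\nu=\lceil(N/\vartheta)^{2(\omega-1)/(\omega+1)}\rceil$. If $\nu\ge N$, multiply directly. Otherwise let $\rho$ be uniform on the points $p_i$, put $f=\sum v_i\mathsf K_{p_i}$, and draw $\nu$ centres $Z$ from $\rho$. Each of the four random events below is given failure probability $1/20$.

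Put $c^*=(\mathsf K(Z,Z)+I)^{-1}\Phi f$. Lemma 2.2 with $M=\mathsf K$ and $\eta=C\nu^{-1}\log(2\nu)$ gives
$$\|f-\Phi^*c^*\|^2=\|(I+\Phi^*\Phi)^{-1}f\|^2\le\sum_{i,j}v_iv_jB(p_i,p_j)\le N\eta.$$
Also $c^{*\top}(\mathsf K(Z,Z)+I)c^*\le\|f\|^2\le N$. Apply Lemma 2.3 to the explicit matrix $\mathsf K(Z,Z)$, with $\alpha=1$ and starting point $0$. By Markov's inequality, $\tilde O(\nu^2)$ operations give $c$ with
$$(c-c^*)^\top(\mathsf K(Z,Z)+I)(c-c^*)\le1.$$

Let $v''\in\mathbb R^N$ be obtained by adding each $c_s$ at the position of the centre $z_s$, and put $v'=v-v''$. Then $v'^\top\mathbb Kv'\le CN\eta$ and $|v'|\le1+\sqrt\nu\,|c|\le3N$. Computing $\Phi f$ and $\mathbb Kv''$ exactly costs $O(dN\nu)$.

Now construct $\tilde{\mathsf K}$ independently, with $\varepsilon=c_0\vartheta/(N\sqrt\eta)$ and $\tau=\varepsilon^2\vartheta/(9N^3)$, where $c_0$ is a small constant. Return $u=\mathbb Kv''+\tilde{\mathbb K}v'$.

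On the event (3.4), the matrices $\mathbb X_i$ of the kernels $X_i$ satisfy $\mathbb X_i^2\preceq N\varepsilon^2\mathbb X_i$. Taking the expectation over the features, we get
$$\mathbb E|(\tilde{\mathbb K}-\bar{\mathbb K})v'|^2\le\sum_i\mathbb E|\mathbb X_iv'|^2\le N\varepsilon^2\,v'^\top\bar{\mathbb K}v'\le CN^2\varepsilon^2\eta=Cc_0^2\vartheta^2.$$
By (3.3), $|(\bar{\mathbb K}-\mathbb K)v'|\le3N^2\tau\le\vartheta/3$. Markov's inequality now gives the error bound. The cost is as stated, since $r^{\omega-1}=\tilde O(\nu)$ and $r=\tilde O(N)$. □

**Remark 3.2.** For fixed $\vartheta$ the cost is $\tilde O(dN^{1.814})$. The same error guarantee was obtained in subquadratic time in [14] for Gaussian matrices whose entries sum to $O(N)$. Corollary 3.5 removes that assumption. The asymmetric matrices of [14] are submatrices of the symmetric matrix on the union of the two point sets.

## 4 Approximate solution of the Radon–Nikodym equation

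The derivative $\beta$ solves $J_S^*\beta=J_T^*\mathbf 1$. Recovering $\beta$ in a strong norm at a given rate requires smoothness. For reweighting it is enough to make the residual of this equation small. Following [13, 31], we therefore minimize
$$D(w)=\Big\|\frac1n\sum_{i=1}^nw_i\mathsf K_{x_i}-\frac1n\sum_{j=1}^n\mathsf K_{x'_j}\Big\|_{\mathcal H_{\mathsf K}},\qquad w\in[0,b_0]^n.$$

**Theorem 4.1.** *Let $\mathsf K$ be of Gaussian type, let $x_i,x'_j\in\mathbb R^d$ be arbitrary points, and let $n^{-1/2}\le\varepsilon\le1$. In $\tilde O(dn\varepsilon^{-(\omega-1)})$ operations one can compute $w\in[0,b_0]^n$ such that, with probability at least $1-\delta$,*
$$D(w)\le\min_{[0,b_0]^n}D+6b_0\varepsilon.$$

*Proof.* Apply Theorem 3.1, with failure probability $\delta/2$, to the uniform measure on all $N=2n$ points. Put $v=(w,-1,\dots,-1)$. Then $D(w)=n^{-1}(v^\top\mathbb Kv)^{1/2}$ and $|v|\le b_0\sqrt{2n}$. Define $\tilde D$ in the same way from $\tilde{\mathbb K}$. By (3.5),
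$$|\tilde D(w)-D(w)|\le2b_0\varepsilon\qquad\text{for all }w\in[0,b_0]^n. \tag{4.1}$$

In (2.5) take $G=\tilde{\mathbb K}$, $y=0$, $\alpha=n\varepsilon^2\ge1$ and $\mathcal V=[0,b_0]^n\times\{-1\}^n$. Then
$$\tilde D(w)^2\le2n^{-2}F(v)\le\tilde D(w)^2+2b_0^2\varepsilon^2.$$
At $w=0$ we have $2n^{-2}F\le3$. Start there and apply Corollary 3.4 with $\zeta=\delta\varepsilon^2/6$. By Markov's inequality, with probability at least $1-\delta/2$ the output satisfies $2n^{-2}(F(v)-\min F)\le\varepsilon^2$.

Hence $\tilde D(w)\le\min\tilde D+\sqrt3\,b_0\varepsilon$. Two applications of (4.1) finish the proof. □

For weights $w$ put
$$L_w=\frac1n\sum_{i=1}^nw_i\,\mathsf K_{x_i}\otimes\mathsf K_{x_i}.$$

**Corollary 4.2.** *Under the assumptions of Section 2, let $e_n=Cb_0\sqrt{\log(2/\delta)/n}$. For each of the two properties below, $\tilde O(dn^{(\omega+1)/2})$ operations on the inputs alone produce weights $w\in[0,b_0]^n$ that have this property with probability at least $1-\delta$.*

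*(i) We have $\|n^{-1}\sum_iw_i\mathsf K_{x_i}-J_T^*\mathbf 1\|_{\mathcal H_{\mathsf K}}\le e_n$. If $f_q\in\mathcal H_{\mathsf K}$, then also*
$$\Big|\frac1n\sum_iw_iy_i-\int f_q\,d\rho_T\Big|\le(\|f_q\|_{\mathcal H_{\mathsf K}}+y_0)\,e_n.$$

*(ii) We have $\|L_w-L_T\|_{\mathrm{HS}}\le e_n$.*

*Proof.* Both $\beta(x_i)\mathsf K_{x_i}$ and $\mathsf K_{x'_j}$ have mean $J_T^*\mathbf 1$ and norm at most $b_0$. By (2.2), both sample averages are within $Cb_0\sqrt{\log(2/\delta)/n}$ of this mean. The vector $(\beta(x_i))_i$ is feasible, so Theorem 4.1 with $\varepsilon=n^{-1/2}$ gives the first bound in (i).

For the second bound, take the inner product with $f_q$. The remaining term is $n^{-1}\sum w_i(y_i-f_q(x_i))$. It is bounded by (2.2), conditionally on the inputs and the weights.

For (ii), note that $\langle\mathsf K_x\otimes\mathsf K_x,\mathsf K_{x'}\otimes\mathsf K_{x'}\rangle_{\mathrm{HS}}=\mathsf K(x,x')^2$. Thus (ii) is the first bound in (i) for the Gaussian-type kernel $\mathsf K^2$. □

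**Remark 4.1.** The rate $n^{-1/2}$ in (i) is known for exact kernel mean matching [13, 31] and for a plug-in estimator [1]. Both use the full kernel matrix. Nyström approximations of kernel means keep this rate at subquadratic cost when the spectrum decays fast enough [6]. Corollary 4.2 requires neither spectral decay nor smoothness of $\beta$.

## 5 Main result

We first assume only that $f_q\in\mathcal H_{\mathsf K}$. In this case weights are not needed, as was observed for the exact method in [16].

Let $1/n\le\lambda\le1$, and construct $\tilde{\mathsf K}$ with $\rho=\rho_S$ and $\varepsilon=\sqrt\lambda$. This uses $\tilde O(1/\lambda)$ unlabelled source inputs, independent of the labelled sample. For $\lambda=n^{-1/2}$ and large $n$ they can be split off that sample.

In (2.5) take $G=(\tilde{\mathsf K}(x_i,x_j))$, $y=(y_i)$, $\alpha=\lambda n$ and $\mathcal V=\mathbb R^n$. Let $v$ be the result of Lemma 2.3 with $v^0=0$ and $\zeta=n^{-2}$. Define
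$$\tilde f_\lambda=\sum_{i=1}^nv_i\tilde{\mathsf K}(\cdot,x_i).$$
This function need not belong to $\mathcal H_{\mathsf K}$. Put $\sigma^2=\mathbb E(y_1-f_q(x_1))^2$.

**Theorem 5.1.** *Under the assumptions of Section 2, let $n\ge2$ and $f_q\in\mathcal H_{\mathsf K}$. The estimator $\tilde f_\lambda$, together with its values at any $n$ further points, is computed in $\tilde O(dn\lambda^{-(\omega-1)/2})$ operations. With probability at least $1-\delta$ over the construction of $\tilde{\mathsf K}$,*
$$\mathbb E\big[\|\tilde f_\lambda-f_q\|^2_{L_{2,\rho_T}}\,\big|\,\tilde{\mathsf K}\big]\le Cb_0\Big(\lambda\|f_q\|^2_{\mathcal H_{\mathsf K}}+\frac{\sigma^2}{\lambda n}+\frac{y_0^2}n\Big).$$
*In particular, $\lambda=n^{-1/2}$ gives target excess risk $O(n^{-1/2})$ in $\tilde O(dn^{(\omega+3)/4})$ operations.*

*Proof.* The cost follows from Theorem 3.1(b) and Corollary 3.4, because $r^2=\tilde O(1/\lambda)=\tilde O(n)$. Fix $\tilde{\mathsf K}$ satisfying (3.1). Unmarked norms below are those of $L_{2,\rho_S}$.

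By (3.1), $\mathcal L_{\mathsf K}\preceq2(\mathcal L_{\tilde{\mathsf K}}+\lambda)$. In $L_{2,\rho_S}$ we can write $f_q=\mathcal L_{\mathsf K}^{1/2}g$ with $\|g\|\le\|f_q\|_{\mathcal H_{\mathsf K}}$. Therefore
$$\min_{h\in\mathcal H_{\tilde{\mathsf K}}}\big(\|h-f_q\|^2+\lambda\|h\|^2_{\mathcal H_{\tilde{\mathsf K}}}\big)=\lambda\langle(\mathcal L_{\tilde{\mathsf K}}+\lambda)^{-1}f_q,f_q\rangle\le2\lambda\|f_q\|^2_{\mathcal H_{\mathsf K}}. \tag{5.1}$$

Let $h^*$ minimize $\sum_{i\le n}(h(x_i)-y_i)^2+\alpha\|h\|^2_{\mathcal H_{\tilde{\mathsf K}}}$. It is the kernel expansion whose coefficients minimize $F$. We bound its error by the leave-one-out argument of [32].

Add an independent observation, and solve the same problem on the $n+1$ points, with kernel matrix $G'$. The $i$-th leave-one-out residual equals the $i$-th fitted residual divided by
$$\alpha\,[(G'+\alpha I)^{-1}]_{ii}\ge\frac\alpha{G'_{ii}+\alpha}\ge\frac\alpha{2+\alpha}.$$
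By exchangeability, each squared leave-one-out residual has mean $\sigma^2+\mathbb E\|h^*-f_q\|^2$. The sum of the squared fitted residuals is at most the value of the penalized objective at the minimizer in (5.1). Take expectations and use $\alpha/(n+1)\le\lambda$ to obtain
$$\sigma^2+\mathbb E\|h^*-f_q\|^2\le(1+2/\alpha)^2\big(\sigma^2+2\lambda\|f_q\|^2_{\mathcal H_{\mathsf K}}\big).$$
Since $\alpha=\lambda n\ge1$, this gives
$$\mathbb E\|h^*-f_q\|^2\le18\lambda\|f_q\|^2_{\mathcal H_{\mathsf K}}+\frac{8\sigma^2}{\lambda n}.$$

For the optimization error, note that
$$\sup_x|\tilde f_\lambda(x)-h^*(x)|^2\le2\|\tilde f_\lambda-h^*\|^2_{\mathcal H_{\tilde{\mathsf K}}}\le4\big(F(v)-\min F\big).$$
We have $F(0)-\min F\le ny_0^2/2$, so the right-hand side has mean at most $2y_0^2/n$. The theorem now follows from $\|\cdot\|^2_{L_{2,\rho_T}}\le b_0\|\cdot\|^2$. □

**Remark 5.1.** Up to constants and the term $y_0^2/n$, this is the capacity-independent bound for exact kernel ridge regression. Nyström solvers attain the rate $n^{-1/2}$ at cost $\tilde O(n^{3/2})$ [27]; see [7] for Nyström regression under covariate shift. Theorem 5.1 lowers the exponent to $1.343$, or to $1.452$ with Strassen's algorithm. The cost stays subquadratic in $n$ over the whole range $\lambda\ge1/n$.

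We now return to the smoothness assumption of [10, 19], which is stated in terms of the target operator:
$$f_q=\varphi(L_T)\mu_q,\qquad\mu_q\in\mathcal H_{\mathsf K}. \tag{5.2}$$
We assume that $\varphi$ is continuous and increasing on $[0,b_0]$, that $\varphi(0)=0$, and that $\varphi(t)/t$ is non-increasing. As in [19], we also assume
$$\|\varphi(A)-\varphi(A')\|\le C\varphi(\|A-A'\|) \tag{5.3}$$
for non-negative operators of norm at most $b_0$. All powers $t^\theta$ with $0<\theta\le1$ qualify.

Take the weights of Corollary 4.2(ii). Draw $\nu=\lceil C\sqrt n\log(2n/\delta)\rceil$ centres uniformly from $x_1,\dots,x_n$, and let $P$ project onto the span of their kernel sections. With these weights, the two-step iterated Tikhonov estimator of [19] is
$$f_{w,\lambda}=g_\lambda(PL_wP)\,P\,\frac1n\sum_{i=1}^nw_iy_i\mathsf K_{x_i},\qquad g_\lambda(t)=\frac1{t+\lambda}+\frac\lambda{(t+\lambda)^2}.$$
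From here on, constants may depend on $b_0$, $y_0$, $\varphi$ and $\|\mu_q\|$.

**Theorem 5.2.** *Under the assumptions of Section 2, let (5.2) hold with $\varphi$ as above. Let $n$ be large enough for the equation $\lambda\varphi(\lambda)=n^{-1/2}$ to have a solution $\lambda\le b_0$. Then $f_{w,\lambda}$, including its weights, is computed in $\tilde O(dn^{(\omega+1)/2})$ operations. With probability at least $1-\delta$,*
$$\|f_q-f_{w,\lambda}\|_{L_{2,\rho_T}}\le C\sqrt\lambda\,\varphi(\lambda)\log^{3/4}\frac2\delta,\qquad\|f_q-f_{w,\lambda}\|_{\mathcal H_{\mathsf K}}\le C\varphi(\lambda)\log^{1/2}\frac2\delta.$$

*Proof.* After repeated centres are removed, the estimator requires two positive definite linear systems of size at most $\nu$. Forming and solving them costs $O(dn\nu+(n+\nu)\nu^{\omega-1})$. Together with Corollary 4.2, this gives the stated cost.

Put $\ell=\log^{1/2}(2/\delta)$, $A=PL_wP$ and $\xi=n^{-1}\sum w_i(y_i-f_q(x_i))\mathsf K_{x_i}$. Unmarked norms now refer to $\mathcal H_{\mathsf K}$. We use Corollary 4.2(ii), inequality (2.2), and Lemma 2.2 for the empirical source measure together with $w_i\le b_0$. With probability at least $1-\delta$ they give
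$$\|L_T-L_w\|+\|\xi\|\le C\ell\lambda\varphi(\lambda),\qquad\Delta^2:=\|L_w^{1/2}(I-P)\|^2\le\lambda\varphi(\lambda). \tag{5.4}$$
In particular $\Delta\le C\sqrt\lambda$. Since $L_w\preceq2A+2\Delta^2I$, we also have $L_T\preceq C\ell(A+\lambda)$. Both assertions therefore follow from
$$\|(A+\lambda)^{1/2}(f_q-f_{w,\lambda})\|\le C\ell\sqrt\lambda\,\varphi(\lambda). \tag{5.5}$$

Let $h=(L_w+\lambda)^{-1}\varphi(L_w)\mu_q$. The inequality $\varphi(t)/(t+\lambda)\le\varphi(\lambda)/\lambda$ and the boundedness of $\varphi$ give
$$\|h\|\le C\varphi(\lambda)/\lambda,\qquad\|L_w^{1/2}h\|^2\le C\varphi(\lambda)/\lambda.$$
By the polar decomposition of $PL_w^{1/2}$, we can write $PL_w(I-P)=A^{1/2}E$, where $E=E(I-P)$ and $\|E\|\le\Delta$. Hence
$$f_q=Ah+A^{1/2}Eh+u,\qquad u=(I-P)L_wh+\lambda h+\big(\varphi(L_T)-\varphi(L_w)\big)\mu_q.$$

The first term of $u$ has norm at most $\Delta\|L_w^{1/2}h\|\le C\varphi(\lambda)$. The second has norm at most $C\varphi(\lambda)$. The third has norm at most $C\ell\varphi(\lambda)$, by (5.3), (5.4) and the monotonicity of $\varphi(t)/t$. Thus $\|u\|\le C\ell\varphi(\lambda)$. Moreover, $(I-P)f_q=(I-P)u$, so $Ef_q=Eu$.

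With $r_\lambda(t)=1-tg_\lambda(t)=\lambda^2/(t+\lambda)^2$ we obtain
$$f_q-f_{w,\lambda}=r_\lambda(A)\big(Ah+A^{1/2}Eh+u\big)-g_\lambda(A)\big(A^{1/2}Eu+P\xi\big).$$
For $s\in\{0,\frac12,1\}$ we have $(t+\lambda)^{1/2}r_\lambda(t)t^s\le\lambda^{s+1/2}$. Also $g_\lambda(t)\le2/(t+\lambda)$. The left-hand side of (5.5) is therefore at most
$$\lambda^{3/2}\|h\|+\lambda\Delta\|h\|+\sqrt\lambda\,\|u\|+2\Delta\|u\|+2\lambda^{-1/2}\|\xi\|\le C\ell\sqrt\lambda\,\varphi(\lambda).$$
This proves (5.5). □

**Remark 5.2.** These are the rates stated in [19, Theorem 3.1] for known $\beta$, and the error analysis above follows the pattern of [10, 19]. For Gaussian-type kernels, Theorem 5.2 attains them with unknown $\beta$, using $n$ unlabelled target inputs and no source condition on $\beta$ or on the kernel sections. The subquadratic operation count includes the computation of the weights.

## 6 Conclusions

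For Gaussian-type kernels, the cost of a kernel method need not be proportional to the sample size times the rank of an accurate approximation. Factorwise Nyström subsampling, with the residuals kept and randomized, reduces the cost per point from $d\varepsilon^{-2}$ to $\tilde O(d\varepsilon^{-(\omega-1)})$ for every data set. Under bounded covariate shift and with bounded outputs, this gives importance weights of full statistical accuracy at subquadratic cost. It also gives regression in the RKHS at a cost below $n^{3/2}$.

The bounds are asymptotic operation counts in exact arithmetic, and the gain relies on fast matrix multiplication. When the spectrum decays rapidly, ordinary Nyström subsampling can still be cheaper. We do not claim that the new exponents are optimal.
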